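# A Short Proof of the Multiplier Rule and the Maximum Principle for Continuous Linear Programming Problems

Claude

*Autonomous unpublished manuscript*

We give a short proof of Tröltzsch's Lagrange multiplier rule for continuous linear programs under a Slater condition. The multiplier is obtained by one application of the Hahn–Banach theorem to an explicit sublinear functional, and the extended Grinold maximum principle follows. The rule is then applied to a one-dimensional parabolic boundary control problem with positive optimal value, where it yields the generalized bang-bang principle without assuming a piecewise continuous control.

## 1. Introduction

The duality theory of continuous linear programs goes back to Tyndall [14], Levinson [5] and Grinold [3]. It deals with the following pair of problems.

*Primal problem:*

$$\int_0^T a(t)^\top x(t)\,dt=\sup!$$

subject to

$$B(t)x(t)\le c(t)+\int_0^T K(t,s)x(s)\,ds,\qquad x(t)\ge 0 \tag{1.1}$$

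a.e. on $[0,T]$, where $x\in L_p(0,T;\mathbf R^N)$ and $1\le p<\infty$.

*Dual problem:*

$$\int_0^T c(t)^\top v(t)\,dt=\inf!$$

subject to

$$B(t)^\top v(t)\ge a(t)+\int_0^T K(s,t)^\top v(s)\,ds,\qquad v(t)\ge 0 \tag{1.2}$$

a.e. on $[0,T]$, where $v\in L_q(0,T;\mathbf R^M)$ and $1/p+1/q=1$.

Grinold's maximum principle [3] reduces (1.1) to a finite linear program at almost every $t$, but it requires a solution of (1.2). Tröltzsch [13] replaced this solution by a function of bounded variation. His main result, the multiplier rule [13: Theorem 2.2], provides such a function under a boundedness assumption (A1) and a Slater condition (A2). For related duality results with constant coefficients, see Shindin and Weiss [11].

The proof in [13] rewrites (1.1) as an equality-constrained problem in $L_\infty\times C$, verifies two regularity conditions, and invokes an abstract multiplier theorem. The rule can also be derived from general convex duality. One may separate two convex sets, which requires finding an interior point, excluding a vertical hyperplane and normalizing (Luenberger [6]; see also [4]). Or one may first establish a theorem of Mazur–Orlicz type and then bring in the Slater condition (Simons [12], Montiel López and Ruiz Galán [8]).

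The proof below needs none of these intermediate steps. We *make the constraints homogeneous and write down a sublinear functional whose linear minorants are already multipliers.* The Slater condition bounds this functional from above, and optimality bounds it from below. Assumption (A1) plays no part in the construction.

No new abstract principle is claimed. Sublinear functionals defined by an infimum over positive multiples are familiar from proofs of the Mazur–Orlicz theorem [7, 9] and from Simons' work [12], which is the closest in method. Up to signs, our functional is the directional derivative of the perturbation function in the sense of Rockafellar [10]. The simplification is that it can be defined and used directly, without any theory of that function.

Section 2 proves the multiplier rule and the three corollaries of [13]. The remaining sections are consequences. Section 3 shows, for continuous $B$ and $c$ and under (A1) and (A2), that the multiplier solves a dual problem; this is stated in [13] without proof. Section 4 treats the control problem of [13].

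## 2. The maximum principle

We write $X=L_p(0,T;\mathbf R^N)$ and $Z=C[0,T;\mathbf R^M]$, with $\|z\|=\max_{i,t}|z_i(t)|$, and $\mathbf 1=(1,\dots,1)^\top$. The space $NBV$ consists of the $\mathbf R^M$-valued functions of bounded variation on $[0,T]$ that vanish at $0$ and are right-continuous on $(0,T)$. We put

$$\langle a,x\rangle=\int_0^T a(t)^\top x(t)\,dt,\qquad \langle y,z\rangle=\int_0^T z(t)^\top dy(t)\quad(y\in NBV).$$

Inequalities between functions are meant componentwise and almost everywhere.

The data are those of [13]. We have $a\in L_q(0,T;\mathbf R^N)$, and $B$ and $c$ are bounded and measurable. The operator $(Kx)(t)=\int_0^TK(t,s)x(s)\,ds$ maps $X$ continuously into $Z$, and its adjoint is

$$(K^*y)(t)=\int_0^T K(s,t)^\top dy(s),\qquad K^*y\in L_q(0,T;\mathbf R^N).$$

The two assumptions of [13] are as follows.

**(A1)** If $z\in L_\infty(0,T;\mathbf R^M)$, then every $x\in X$ with $Bx\le z$ and $x\ge0$ is essentially bounded.

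**(A2)** *(Slater condition)* There are $\delta>0$ and $\bar x\in L_\infty(0,T;\mathbf R^N)$ with $\bar x\ge0$ and $B\bar x+\delta\mathbf 1\le c+K\bar x$.

We use two classical theorems.

*Hahn–Banach:* If $P$ is a real-valued, subadditive and positively homogeneous functional on a real vector space, then there is a linear functional $\ell\le P$.

*F. Riesz:* Every bounded linear functional on $Z$ has the form $\langle y,\cdot\rangle$ with $y\in NBV$. It is non-negative on non-negative functions if and only if the entries of $y$ are non-decreasing.

**Theorem 2.1:** *Let $x^0$ be optimal for* (1.1), *put $z^0=Kx^0$, and suppose* (A2). *Then there is $y\in NBV$ such that $(x^0,z^0)$ solves the problem*

$$\langle a+K^*y,x\rangle-\langle y,z\rangle=\max! \tag{2.1}$$

*subject to*

$$Bx\le c+z,\qquad x\ge0,\qquad x\in X,\quad z\in Z. \tag{2.2}$$

*If* (A1) *holds as well, then $X$ may be replaced by $L_\infty(0,T;\mathbf R^N)$ in* (2.2).

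The last assertion is exactly [13: Theorem 2.2].

Proof: Put $m=\langle a,x^0\rangle$. Call a pair $(\lambda,x)$, with $\lambda>0$ and $0\le x\in X$, *admissible for* $u\in Z$ if

$$Bx+u\le\lambda c+Kx.$$

Call $\lambda m-\langle a,x\rangle$ its *cost*, and define

$$P(u)=\inf\{\lambda m-\langle a,x\rangle:\ (\lambda,x)\text{ is admissible for }u\}.$$

For every $\lambda>\|u\|/\delta$, the pair $(\lambda,\lambda\bar x)$ is admissible for $u$ by (A2). Hence

$$P(u)\le L\|u\|,\qquad L:=(m-\langle a,\bar x\rangle)/\delta. \tag{2.3}$$

If $(\lambda,x)$ is admissible for $0$, then $x/\lambda$ is feasible for (1.1), so the cost is non-negative. Admissibility is preserved, and the cost behaves linearly, when triples $(\lambda,x,u)$ are added or multiplied by positive numbers. Adding a fixed pair admissible for $-u$ therefore shows that $P(u)>-\infty$, and it follows that $P$ is subadditive and positively homogeneous.

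Choose a linear $\ell\le P$. By (2.3), applied to $\pm u$, it is bounded, so $\ell=\langle y,\cdot\rangle$ with $y\in NBV$. If $(x,z)$ satisfies (2.2), then $(1,x)$ is admissible for $Kx-z$. Thus

$$\langle y,Kx-z\rangle\le P(Kx-z)\le m-\langle a,x\rangle .$$

This says that the objective in (2.1) is at most $m$, and it equals $m$ at $(x^0,z^0)$.

Under (A1), every $x$ in (2.2) is bounded, which gives the last assertion. ∎

From now on we put $g=a+K^*y$ and use the theorem in the form

$$\langle g,x-x^0\rangle\le\langle y,z-z^0\rangle\qquad\text{for all }(x,z)\text{ satisfying (2.2)}. \tag{2.4}$$

The following corollaries hold for optimal $x^0$ under (A2) alone. In the first, the freedom to vary $z$ takes the place of a measurable selection theorem.

**Corollary 1** *(maximum principle): For almost every $t$, the maximum of $g(t)^\top\xi$ subject to*

$$B(t)\xi\le c(t)+z^0(t),\qquad \xi\ge0,\quad \xi\in\mathbf R^N, \tag{2.5}$$

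*is attained at $\xi=x^0(t)$.*

Proof: Let $E_n$ be the set of $t$ for which some $\xi$ with $|\xi|<n$ satisfies (2.5) and $g(t)^\top(\xi-x^0(t))>1/n$. It suffices to show that each $E_n$ is a null set.

Enumerate the non-negative rational vectors of length less than $n$ as $\xi_1,\xi_2,\dots$. For $\varepsilon>0$, let $F$ be the measurable set of $t$ for which some $\xi_k$ satisfies

$$B(t)\xi_k\le c(t)+z^0(t)+\varepsilon\mathbf 1,\qquad g(t)^\top(\xi_k-x^0(t))>1/n.$$

By density, $E_n\subseteq F$. Let $x(t)$ be the first such $\xi_k$ for $t\in F$, and put $x(t)=x^0(t)$ elsewhere. Then $(x,z^0+\varepsilon\mathbf 1)$ satisfies (2.2), and (2.4) gives $\operatorname{mes}F\le n\varepsilon\langle y,\mathbf 1\rangle$. Let $\varepsilon\to0$. ∎

**Corollary 2:** *The entries of $y$ are non-decreasing, and $\sum_i y_i(T)\le L$.*

Proof: For $0\le u\in Z$, inserting $(x^0,z^0+u)$ in (2.4) gives $\langle y,u\rangle\ge0$. Moreover, $\langle y,\mathbf 1\rangle\le P(\mathbf 1)\le L$. ∎

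**Corollary 3** *(complementary slackness): If $(Bx^0)_j\le(c+z^0)_j-\varepsilon$ a.e. on $(t_1,t_2)\subseteq[0,T]$ for some $\varepsilon>0$, then $y_j(t)=y_j(t_1)$ on $(t_1,t_2)$.*

Proof: Let $J=(t_1,t_2)$ if $t_1>0$, and $J=[0,t_2)$ if $t_1=0$. Take a continuous $\varphi$ with $0<\varphi\le\varepsilon$ on $J$ and $\varphi=0$ elsewhere. Inserting $(x^0,z^0-\varphi e_j)$ in (2.4), where $e_j$ is the $j$-th unit vector, gives $\int\varphi\,dy_j\le0$. Hence the non-negative measure $dy_j$ vanishes on $J$. ∎

## 3. The dual problem

For continuous $B$ and $c$, the dual problem [13: (3.1)] can be written as

$$\langle\eta,c\rangle=\min!$$

over all $\eta\in NBV$ with non-decreasing entries such that

$$\langle\eta,Bx\rangle\ge\langle a+K^*\eta,x\rangle\qquad\text{for all continuous }x\ge0. \tag{3.1}$$

**Theorem 3.1:** *Let $x^0$ be optimal for* (1.1), *let $B$ and $c$ be continuous, and suppose* (A1) *and* (A2). *Then $y$ solves the dual problem, and $\langle y,c\rangle=m$.*

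Proof: For continuous $x\ge0$, the pair $(x,Bx-c)$ satisfies (2.2). Hence

$$\langle g,x\rangle-\langle y,Bx\rangle+\langle y,c\rangle\le m.$$

Taking $x=0$ gives $\langle y,c\rangle\le m$. Replacing $x$ by $\lambda x$ and letting $\lambda\to\infty$ gives (3.1). Together with Corollary 2, this shows that $y$ is feasible.

Now let $\eta$ be any feasible function, and let $x_h(t)$ be the mean of $x^0$ over $[t-h,t+h]\cap[0,T]$. Then $x_h\ge0$ is continuous, $x_h\to x^0$ in $X$, and $Kx_h\to z^0$ uniformly as $h\to0$. Since $x^0$ is bounded by (A1) and $B,c,z^0$ are uniformly continuous, averaging $Bx^0\le c+z^0$ gives

$$Bx_h-Kx_h\le c+\varepsilon_h\mathbf 1$$

everywhere, with $\varepsilon_h\to0$. By (3.1), $\langle a,x_h\rangle\le\langle\eta,c\rangle+\varepsilon_h\langle\eta,\mathbf 1\rangle$. In the limit, $m\le\langle\eta,c\rangle$. ∎

## 4. Application to a parabolic boundary control problem

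Given $\alpha,\gamma>0$ and $w_d\in L_2(0,1)$, we consider the problem of [13: Section 4]:

$$\int_0^1\big(w(T,\xi)-w_d(\xi)\big)^2d\xi=\min!$$

subject to

$$w_t=w_{\xi\xi},\quad w(0,\xi)=0,\quad w_\xi(t,0)=0,\quad w_\xi(t,1)=\alpha\big(u(t)-w(t,1)\big),$$

$$|u(t)-w(t,1)|\le\gamma,\qquad 0\le u(t)\le1. \tag{4.1}$$

Let $c_n\in\big((n-1)\pi,(n-\frac12)\pi\big)$, $n\ge1$, be the positive roots of $\xi\tan\xi=\alpha$. The eigenfunctions $v_n(\xi)=\cos(c_n\xi)$ form a complete orthogonal system in $L_2(0,1)$, with squared norms $N_n\ge1/2$. As in [13], the state is defined by

$$w(t,\xi)=\alpha\sum_n N_n^{-1}\cos(c_n)\,v_n(\xi)\int_0^t e^{-c_n^2(t-s)}u(s)\,ds.$$

Thus $w(t,1)=\int_0^tk(t-s)u(s)\,ds$, where

$$k(t)=\sum_n\kappa_ne^{-c_n^2t},\qquad \kappa_n=\alpha N_n^{-1}\cos^2c_n\in(0,2\alpha].$$

The expansion of the constant $1$ in the $v_n$ converges uniformly, and at $\xi=1$ it gives $\sum\kappa_n/c_n^2=1$. Hence $0\le w(t,1)\le1$ whenever $0\le u\le1$.

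Let $u^0$ be optimal, with state $w^0$, and put

$$\omega=w^0(\cdot,1),\qquad r=w^0(T,\cdot)-w_d,\qquad \rho_n=\frac1{\cos c_n}\int_0^1rv_n\,d\xi.$$

Since $\cos^2c_n=c_n^2/(c_n^2+\alpha^2)$, the number $R=\sup|\rho_n|$ is finite. Differentiating the objective along feasible segments shows that $u^0$ maximizes $\langle a,u\rangle$ subject to (4.1), where

$$a(t)=-\sum_n\kappa_n\rho_ne^{-c_n^2(T-t)}.$$

This is a problem (1.1) with $B=(1,-1,1)^\top$, $c=(\gamma,\gamma,1)^\top$, and the Volterra kernel $k(t-s)(1,-1,0)^\top$. Both $k(t)$ and $a(T-t)$ are $O(t^{-1/2})$. So the assumptions on the data hold with $p=3$, by continuity of the convolution of an $L_q$-function with an $L_p$-function and by Fubini's theorem. Condition (A2) holds with $\bar x=0$.

The next statement is [13: Theorem 4.1] without the hypothesis that $u^0$ is piecewise continuous. Integrable multipliers for mixed constraints were studied by Bergounioux and Tröltzsch [2]. The use of exponential weights lying in spectral gaps is a classical uniqueness device; see Agmon and Nirenberg [1].

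**Theorem 4.1:** *If $r\ne0$ in $L_2(0,1)$, there is no non-empty interval $(t_1,t_2)\subseteq[0,T]$ on which, almost everywhere,*

$$\max\big(0,\omega(t)-\gamma\big)<u^0(t)<\min\big(1,\omega(t)+\gamma\big). \tag{4.2}$$

Proof: Take $y$ from Theorem 2.1 and put $\mu=y_1-y_2$. Let $\varphi$ be continuous with $|\varphi|\le\gamma$, and let $u$ be the truncation of $u^0+\varphi$ to $[0,1]$. Then $|u-u^0|\le|\varphi|$.

Moreover, $u$ lies between $u^0+\varphi$ and $\omega$, both of which are within $\gamma$ of $\omega+\varphi$. Hence $\big(u,z^0+(\varphi,-\varphi,0)^\top\big)$ satisfies (2.2). Applying (2.4) for $\pm\varphi$ and scaling, we obtain

$$\Big|\int\varphi\,d\mu\Big|\le\int|g|\,|\varphi|\,dt$$

for every continuous $\varphi$. Therefore $d\mu=f\,dt$ with $|f|\le|g|$.

It follows that $g=\sum\kappa_n\phi_n$, the series converging absolutely in $L_1$, where

$$\phi_n(t)=\int_t^Te^{-c_n^2(s-t)}f(s)\,ds-\rho_ne^{-c_n^2(T-t)}.$$

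The $\phi_n$ are uniformly bounded and satisfy $\phi_n'=c_n^2\phi_n-f$ and $\phi_n(T)=-\rho_n$.

Suppose that (4.2) holds. By Corollary 1, $g=0$ a.e. on $(t_1,t_2)$, and so $f=0$ there. Thus

$$\sum_n\kappa_n\phi_n(t_2)e^{-c_n^2\sigma}=0$$

for almost all small $\sigma>0$, and by analyticity for all $\sigma>0$. Letting $\sigma\to\infty$, we find successively that $\phi_n(t_2)=0$ for all $n$.

For $\tau>0$ put

$$\psi_n(t)=e^{\tau(T-t)}\phi_n(t),\qquad I(\tau)=\int_{t_2}^Te^{\tau(T-t)}|g(t)|\,dt.$$

Multiplying $\psi_n'=(c_n^2-\tau)\psi_n-e^{\tau(T-t)}f$ by $\operatorname{sgn}\psi_n$ and integrating gives

$$|c_n^2-\tau|\int_{t_2}^T|\psi_n|\,dt\le R+I(\tau).$$

Summing over $n$, we obtain

$$I(\tau)\le\varepsilon(\tau)\big(R+I(\tau)\big),\qquad \varepsilon(\tau)=2\alpha\sum_n|c_n^2-\tau|^{-1}. \tag{4.3}$$

Choose $\sqrt\tau=(j-\frac14)\pi$ with a positive integer $j$. On either side of $\sqrt\tau$, the successive distances $|c_n-\sqrt\tau|$ are at least $(i+\frac14)\pi$, $i=0,1,\dots$. Since $|c_n^2-\tau|\ge\tau^{1/4}|c_n-\sqrt\tau|^{3/2}$, we have $\varepsilon(\tau)=O(\tau^{-1/4})$.

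By (4.3), $I(\tau)\to0$ as $j\to\infty$. Hence $g=f=0$ a.e. on $(t_2,T)$. Together with $\phi_n(t_2)=0$, this gives $\rho_n=-\phi_n(T)=0$ for all $n$. Thus $r=0$, a contradiction. ∎
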